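# Joint Status Sampling and Updating over I.I.D. Fading Channels: Updating Is Monotone, Sampling Need Not Be

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Internet of Things (IoT) device that keeps a remote monitor informed spends energy both to sample and to transmit. In this paper, the single-device model of Zhou and Saad is studied, in which the device observes a finite-state i.i.d. fading channel and trades the age of information (AoI) against these two costs. Their threshold theorem for the Lagrangian problem is strengthened, and is extended to every nondecreasing concave age penalty, with or without limits on the AoI counters. It is shown to be optimal to update exactly when the weighted updating cost is below a reservation price. This price is nondecreasing in the AoI at the destination, nonincreasing in the AoI at the device, and bounded explicitly on both sides. Next, it is shown that sampling has no such monotonicity. For every binary word, there is a channel under which the sampling decisions of every optimal stationary policy spell out that word, on recurrent states that differ only in the AoI at the destination. Finally, for linear age and unlimited counters, periodic sampling with a separately designed updating rule is shown to be within a factor $\sqrt2$ of the optimal Lagrange cost. This factor is tight for that design.

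## I. Introduction

IoT monitoring and control applications act on the most recent status packet they have received. The age of information, which is the time since that packet was generated, is the standard measure of its freshness [1]. When producing a packet requires substantial sensing or computation, the device must decide both when to generate a packet and when to send it.

Work on energy-aware AoI minimization falls into two groups. In the first, sampling is free. For instance, the authors in [2] obtain threshold policies for multi-state fading channels, with one age variable per device. In the second, sampling is costly, so the age of the stored packet becomes a second state variable. This case is well understood for erasure channels whose state is not observed before transmission. The work in [3] proves that two thresholds suffice. Banerjee and Ulukus show that equidistant sampling is optimal when only sampling is constrained [4]. They also show that mixtures of policies with one waiting threshold and one replacement threshold are optimal under separate sampling and transmission constraints [5].

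Less is known when the device observes a fading channel and pays a channel-dependent updating cost. This model is due to Zhou and Saad [6], and a wireless-powered variant is studied in [7]. The main theorem of [6] states that an action which updates remains optimal when the AoI at the destination grows. It also states that sampling without updating remains optimal when the AoI at the device grows, and it identifies an idle region. It does not say how updating depends on the channel or on the AoI at the device, how sampling depends on the AoI at the destination, or how large the thresholds are. Zhou and Saad leave the channel dependence and the shape of the thresholds to numerical study, noting that their value function is not multimodular.

This paper answers these questions for a single device and a finite-state i.i.d. channel. The contributions are as follows.

- For every nondecreasing concave age penalty, and for finite or infinite counters, we prove that the updating decision is monotone in all three state variables (Theorem 1). We also bound the thresholds and determine how the updating threshold moves over time. This contains the structure in [6, Theorem 1].
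- We prove that, in the exact model of [6], the optimal sampling decision can follow any prescribed finite pattern along the AoI at the destination (Theorem 2). Hence, the single replacement threshold of [3] and [5] does not carry over to observed fading.
- For linear age and unlimited counters, we prove that designing the sampler and the transmitter separately increases the Lagrange cost by a factor of at most $\sqrt2$, and that this constant is tight for that design (Theorem 3).

Several tools are borrowed. Coordinatewise concavity of an AoI value function is used in [4, Lemma 2]; our argument needs concavity along the diagonal of the state space. The bound on the price uses the reservation value of search theory [8], [9]. The passage to average cost follows [10], and the Lagrangian mixture follows [11].

Section II gives the model and the structure of the optimal policy. Section III studies the sampling decision, and Section IV concludes. All proofs are in the Appendix.

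## II. Optimal Sampling and Updating Control

### A. System Model

*1) Monitoring model:* The channel gains $h(t)$, $t=1,2,\dots$, are i.i.d. on a finite set $\mathcal H$, each element having positive probability. After observing $h(t)$, the device chooses an action $(s(t),u(t))\in\{0,1\}^2$. Here, $s=1$ generates a new packet and $u=1$ delivers the packet currently stored. The energy spent is $sC_s+uC_u(h)$, where $C_s\ge0$ and $C_u\ge 0$ is nonincreasing.

*2) Age of information model:* Let $\hat A_l,\hat A_r\in\{2,3,\dots\}\cup\{\infty\}$ be the counter limits, and write $a^+=\min\{a+1,\hat A_l\}$. The AoI at the device and at the destination evolve as

$$
A_l(t+1)=\begin{cases}1,&s(t)=1,\\ A_l(t)^+,&s(t)=0,\end{cases}
\qquad
A_r(t+1)=\begin{cases}A_l(t)+1,&u(t)=1,\\ A_r(t)+1,&u(t)=0.\end{cases}\tag{1}
$$

We assume $A_l(1)\le A_r(1)$, and (1) preserves this inequality.

Slot $t$ incurs a penalty $f(A_r(t))$, where $f:\{1,2,\dots\}\to[0,\infty)$ is nondecreasing and concave. The limit $\hat A_r$ is absorbed into $f$, because the limited counter of [6] equals $\min\{A_r(t),\hat A_r\}$. We call $f(r)=\min\{r,\hat A_r\}$ the *linear case*. The linear case with finite limits is the model of [6], and there a stationary policy is one that depends only on the limited counters and the current gain.

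### B. CMDP Formulation and Optimality Equation

For a causal, possibly randomized, policy $\pi$, let $\bar A(\pi)$ and $\bar C(\pi)$ be the upper limits of the expected time averages of the penalty and the energy. The constrained Markov decision process (CMDP) is

$$
\min_\pi \bar A(\pi)\quad\text{s.t.}\quad \bar C(\pi)\le C^{\max}.\tag{2}
$$

For a multiplier $\lambda\ge0$, put $c=\lambda C_s$ and $X=\lambda C_u(h)$, and let $x_{\max}$ be the largest value of $X$. The optimal Lagrange cost is

$$
\theta=\inf_\pi\ \limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\mathbb E\big[f(A_r(t))+c\,s(t)+X(t)u(t)\big].\tag{3}
$$

The channel enters the analysis through

$$
F(z)=\mathbb E\min\{z,X\},\qquad \Gamma(z)=z-F(z),\qquad \xi(e)=\max\{z:\Gamma(z)\le e\}\quad(e\ge0).
$$

Given a function $W(a,r)$ of the two ages, define

$$
\begin{aligned}
G(a,y)&=\min\{W(a^+,y),\ c+W(1,y)\},& Q(a,y)&=f(y)+G(a,y),\\
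U(a)&=Q(a,a+1),& T(a,r)&=Q(a,r+1)-U(a).
\end{aligned}\tag{4}
$$

Thus, $Q(a,y)$ is the cost to go once the next AoI at the destination is known to be $y$, and $T(a,r)$ is the gain from updating.

An action is *greedy* if it minimizes $cs+Xu+f(r')+W(a',r')$, where $(a',r')$ is the next state. The expected value of this minimum is

$$
\begin{aligned}
(\mathcal BW)(a,r)&=\mathbb E\min\{Q(a,r+1),\,X+U(a)\}\\
&=U(a)+F(T(a,r))=Q(a,r+1)-\Gamma(T(a,r)).
\end{aligned}\tag{5}
$$

**Lemma 1.** The value $\theta$ does not depend on the initial state. There is a function $W\ge0$ such that

$$
\theta+W=\mathcal BW,\tag{6}
$$

and every greedy policy attains $\theta$. In the linear case, $W$ depends on $r$ only through $\min\{r,\hat A_r\}$.

*Proof:* See Appendix A.

From now on, $W$ is the function constructed in that proof.

### C. Structural Analysis

We begin with a substitute for multimodularity.

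**Lemma 2.** The following properties hold.

A) $W$ is nondecreasing in each variable. The functions $Q(a,\cdot)$ and $U$ are nondecreasing and concave.

B) For all $a<\hat A_l$ and all $y$, we have $Q(a+1,y)-Q(a,y)\le U(a+1)-U(a)$.

*Proof:* See Appendix B.

Property B) says that one slot of freshness is worth no more in a stored packet than in a delivered one. The next lemma bounds the gain from updating in terms of the immediate reduction in penalty,

$$
\delta(a,r)=f(r+1)-f(a+1).
$$

**Lemma 3.** For $a\le r$, we have $\Gamma(T(a,r))\le\delta(a,r)$.

*Proof:* See Appendix C.

Finally, with $\min\emptyset=\infty$, define

$$
\phi(y)=\min\{a:W(a^+,y)-W(1,y)\ge c\},\qquad n^*=\min\{a\ge1:f(a+2)>\theta\}.
$$

**Theorem 1.** Let $f$ be nondecreasing and concave, let $\lambda\ge0$, and let the counter limits be finite or infinite. The policy

$$
u=\mathbb 1\{\lambda C_u(h)<T(A_l,A_r)\},\qquad
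s=\begin{cases}\mathbb 1\{A_l\ge\phi(A_l+1)\},&u=1,\\ \mathbb 1\{A_l\ge\phi(A_r+1)\},&u=0\end{cases}\tag{7}
$$

is optimal for (3), and it has the following properties.

A) $T(a,r)$ is nondecreasing and concave in $r$, and $T(a,a)=0$.

B) $T(a,r)$ is nonincreasing in $a$.

C) For $a\le r$, we have $\delta(a,r)\le T(a,r)\le\xi(\delta(a,r))$.

D) We always have $T(1,r+1)\ge T(a,r)$. If $a\le r$, $a<\hat A_l$ and $a<\phi(r+1)$, then $T(a+1,r+1)\le T(a,r)$.

E) If $n^*<\hat A_l$, then $\phi(y)\le n^*$ for every $y>n^*$. Moreover, every greedy action samples in every state with $n^*\le A_l\le A_r$.

*Proof:* See Appendix D.

We call $T$ the *reservation price*. By A) and B), the device updates exactly when $A_r\ge\psi(A_l,h)$, for a threshold $\psi$ that is nondecreasing in $A_l$ and nonincreasing in $h$. For $f(r)=r$ and $x=\lambda C_u(h)$, property C) locates this threshold without solving (6):

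$$
A_l+\Gamma(x)\le\psi(A_l,h)\le A_l+\lfloor x\rfloor+1 .
$$

The structure in [6, Theorem 1] follows from (7).

- The actions $(0,1)$ and $(1,1)$ persist when $A_r$ grows, by A).
- The action $(1,0)$ persists when $A_l$ grows, by B).
- If the device idles at $(a',r)$ and at $(a,r')$, with $a'\ge a$ and $r'\ge r$, then it idles at $(a,r)$.

The form of (7) also proves two numerical observations in [6]. Updating has a threshold in $h$, and $(0,1)$ and $(1,1)$ are never both used at the same $A_l$.

Property D) describes the price between two deliveries, as long as the device counter is below its limit. The price cannot rise while a packet is held, and it cannot fall when the packet is replaced. *A channel gain that has been declined is therefore declined until a new packet is sampled, even though the AoI at the destination keeps growing.*

The bounds in C) and E) show that truncating the counters can be exact.

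**Corollary 1.** In the linear case, let $n$ be a positive integer with $\theta<n+2$, and suppose that $\hat A_l>n$ and $\hat A_r>n+x_{\max}+1$. Under greedy actions, from the third slot on,

$$
A_l\le n,\qquad A_r\le n+x_{\max}+1.\tag{8}
$$

Moreover, $\theta$ equals the optimal cost with unlimited counters. The integer $n=1+\lfloor\sqrt{2(c+\mathbb EX)}\rfloor$ always satisfies $\theta<n+2$.

As in [6] and [11], the structure passes to the constrained problem.

**Corollary 2.** In the linear case with finite limits and $C^{\max}>0$, problem (2) is solved by one initial random choice between two policies of the form (7).

*Proof of Corollaries 1 and 2:* See Appendix E.

## III. Sampling Control: Irregularity and a Low-Complexity Design

### A. Dependence on the AoI at the Destination

Theorem 1 bounds the sampling threshold $\phi$ but asserts no monotonicity for it. One might expect a staler destination to make sampling more attractive. The next theorem rules out any such statement, as well as any universal bound on the number of switches.

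**Theorem 2.** Let $N\ge1$ and $(b_1,\dots,b_N)\in\{0,1\}^N$. Put $d_1=3$ and $d_{i+1}=d_i+3-b_i$. Consider the linear case with $C_s=3$ and $C_u(h)=1/h$. There are an i.i.d. channel with $N+2$ gains and a budget $C^{\max}$ such that the following holds for all finite $\hat A_l\ge4$ and $\hat A_r\ge3N+7$.

Let $\pi$ be any stationary, possibly randomized, policy that is optimal for (3) with $\lambda=1$, or optimal for (2). Then, for each $i=1,\dots,N$, the state

$$
(A_l,A_r,h)=(2,\ d_i+2,\ \min\mathcal H)
$$

is visited with positive long-run frequency, and $\pi$ takes the action $(b_i,0)$ there with probability one.

*Proof:* See Appendix F.

In particular, $\phi(d_i+3)\le2$ if and only if $b_i=1$. The pattern occurs on recurrent states and under every optimal stationary policy, so it cannot be removed by breaking ties differently. These instances have $n^*=3$, so the bound in Theorem 1E) is attained whenever some $b_i=0$.

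The construction starts from the free-transmission regime of [4], at a sampling cost for which gaps of two and three slots between samples are equally good. Rare channel states are then added, each of which settles one tie. The resulting states are visited rarely, so Theorem 2 concerns exact optimality only. We next bound the loss of a design that ignores these effects.

### B. Separate Design of Sampling and Updating

Let $f(r)=r$ and $\hat A_l=\infty$. Fix the law of $X$, and write $\theta(c)$ for the value in (3). When $c=0$, policy (7) samples in every slot. Let $T_0$ be its reservation price.

**Definition 1.** The *separate design* with period $k$ consists of two independent parts.

- The sampler samples every $k$ slots, with a uniformly random phase that is independent of the channel.
- The transmitter updates when $X(t)<T_0(1,B(t))$. The counter $B$ starts at $1$, is reset to $2$ after an update, and otherwise increases by one.

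Let $L_{\rm sep}$ be the Lagrange cost of this design with the best $k$.

**Theorem 3.** For linear age, unlimited counters, and every finite-state i.i.d. channel,

$$
1+\sqrt{(\theta(0)-1)^2+2c}\ \le\ \theta(c)\ \le\ L_{\rm sep}\ \le\ \theta(0)+\sqrt{2c}.\tag{9}
$$

The last bound holds with $k=\max\{1,\lceil\sqrt{2c}\rceil\}$. Consequently $L_{\rm sep}\le\sqrt2\,\theta(c)$, and $\sqrt2$ cannot be replaced by a smaller constant.

*Proof:* See Appendix G.

The lower bound in (9) comes from Theorem 1E), which forces the optimal policy to sample at a rate of at least $1/(\theta-1)$. Constant-factor guarantees for simple policies also appear in [5], and for a separation of packet generation from scheduling in [12]. Those results concern other models and objectives, so the constants are not directly comparable.

## IV. Conclusion

We have studied joint sampling and updating for one device over a finite-state i.i.d. fading channel. For every nondecreasing concave age penalty, optimal updating is governed by a reservation price that is monotone in both ages. Optimal sampling, in contrast, can follow any finite pattern in the AoI at the destination. For linear age and unlimited counters, a separate design with periodic sampling loses at most a tight factor $\sqrt2$ in Lagrange cost. Markov fading, nonconcave penalties, multiple devices, and the monotonicity of the thresholds in $C_s$ and $C_u$ are not covered here.

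## Appendix

### A. Proof of Lemma 1

Fix $\alpha\in(0,1)$, and set $W_0=0$ and $W_{m+1}=\alpha\mathcal BW_m$. A subscript $m$ or $\alpha$ on $G,Q,U,T$ refers to (4) with the corresponding $W$.

By induction, $W_m$ is nonnegative and nondecreasing in $a$, $r$ and $m$. In the linear case, it depends on $r$ only through $\min\{r,\hat A_r\}$. Idling forever gives $W_m(a,r)\le\sum_{t\ge1}\alpha^tf(r+t)$, which is finite since $f$ is concave. Hence, $W_m$ increases to a function $W_\alpha$. Each value of $\mathcal BW$ involves finitely many values of $W$, so $W_\alpha=\alpha\mathcal BW_\alpha$.

The action $(1,0)$ followed by $(1,1)$ leads from any state to $(1,2)$. Therefore,

$$
W_\alpha(a,r)\le 2c+x_{\max}+f(r+1)+f(2)+W_\alpha(1,2).
$$

Since $T_\alpha(1,1)=0$, equation (5) gives $W_\alpha(1,2)-W_\alpha(1,1)=\alpha F(T_\alpha(1,2))\le x_{\max}$. Thus, for a constant $K$ independent of $\alpha$,

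$$
0\le W_\alpha(a,r)-W_\alpha(1,1)\le K+f(r).
$$

Always using the action $(1,1)$ shows that $(1-\alpha)W_\alpha(1,1)\le c+x_{\max}+f(2)$.

By a diagonal argument, there is a sequence $\alpha\uparrow1$ along which $W_\alpha-W_\alpha(1,1)\to W$ pointwise and $(1-\alpha)W_\alpha(1,1)\to\theta'$. The limits satisfy $\theta'+W=\mathcal BW$ and $0\le W(a,r)\le K+f(r)$.

Let $\omega_t=\mathbb E\,W(A_l(t),A_r(t))$. Under any policy,

$$
\sum_{t=1}^\tau\mathbb E\big[cs(t)+X(t)u(t)+f(A_r(t+1))\big]\ge\tau\theta'+\omega_1-\omega_{\tau+1},
$$

with equality for greedy policies. Shifting the penalty by one slot does not change the upper limit in (3). Since $W\ge0$, a greedy policy has cost at most $\theta'$. If a policy has finite cost, then $\mathbb Ef(A_r(t))$, and hence $\omega_t$, is bounded along a subsequence, so its cost is at least $\theta'$. Thus $\theta'=\theta$. ∎

### B. Proof of Lemma 2

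*Property A).* Let $\mathcal K$ be the class of finite minima of functions $g_1(a)+g_2(r)$, where $g_1$ and $g_2$ are nondecreasing and concave. Every member of $\mathcal K$ is nondecreasing and concave in each variable.

The class contains the constants and $f(r)$. It is closed under minima, sums and positive multiples. It is also closed under replacing the first argument by $a^+$ or $1$, and under replacing the second argument by $r+1$ or $a+1$. By induction, $W_m$, $Q_m$ and $U_m$ belong to $\mathcal K$. Monotonicity and concavity survive subtraction of constants and pointwise limits. Hence A) holds for $W_\alpha$ and for $W$.

*Property B).* Fix $a<\hat A_l$ and $\alpha<1$, and let

$$
M=\sup\{W_\alpha(b+1,r)-W_\alpha(b,r):\ a\le b<\hat A_l,\ r\ge1\}\ge0 .
$$

Each of the four transitions in (1) is nonexpansive in the maximum norm. By induction, $W_m$ is Lipschitz in that norm with constant $(f(2)-f(1))/(1-\alpha)$. Hence $M<\infty$.

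Let $a\le b<\hat A_l$. The difference $W_\alpha((b+1)^+,y)-W_\alpha(b^+,y)$ is either zero or one of the differences defining $M$. The other term of the minimum defining $G_\alpha$ does not depend on $b$. Therefore,

$$
Q_\alpha(b+1,y)-Q_\alpha(b,y)\le M.\tag{10}
$$

By concavity, $U_\alpha(b+1)-U_\alpha(b)\le D$, where $D=U_\alpha(a+1)-U_\alpha(a)\ge0$.

The first line of (5) now gives $M\le\alpha\max\{M,D\}$. Since $\alpha<1$ and $M<\infty$, this forces $M\le D$. Taking $b=a$ in (10) and letting $\alpha\uparrow1$ along the sequence of Appendix A proves B). ∎

### C. Proof of Lemma 3

The function $\Gamma$ is continuous, nondecreasing and unbounded, and $\Gamma(0)=0$. Hence $\xi$ is nonnegative and nondecreasing, and

$$
e+F(\xi(e))=\xi(e).\tag{11}
$$

The function $F$ is nondecreasing and concave, and $F(0)=0$. Hence $F(z')-F(z)\le F(z'-z)$ for $0\le z\le z'$.

We prove by induction on $m$ that, for all $a\le r\le r'$ and $e=f(r'+1)-f(r+1)$,

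$$
W_m(a,r')-W_m(a,r)\le F(\xi(e)).\tag{12}
$$

This is clear for $m=0$. Suppose that it holds for $m$. Both $1$ and $a^+$ are at most $r+1$, and $f(r'+2)-f(r+2)\le e$ by concavity. By (11) and (12),

$$
\begin{aligned}
T_m(a,r')-T_m(a,r)&\le e+\max_{b\in\{1,a^+\}}\big[W_m(b,r'+1)-W_m(b,r+1)\big]\\
&\le e+F(\xi(e))=\xi(e).
\end{aligned}\tag{13}
$$

Since $0\le T_m(a,r)\le T_m(a,r')$, equation (5) yields

$$
W_{m+1}(a,r')-W_{m+1}(a,r)=\alpha\big[F(T_m(a,r'))-F(T_m(a,r))\big]\le F(\xi(e)).
$$

This completes the induction.

Now take $r=a$ in (13) and pass to the limits in $m$ and $\alpha$. We obtain $T(a,r')\le\xi(\delta(a,r'))$, which is equivalent to the claim. ∎

### D. Proof of Theorem 1

Given the next AoI $y$ at the destination, sampling attains the minimum in $G(a,y)$ exactly when $W(a^+,y)-W(1,y)\ge c$. Since $W$ is nondecreasing, this means $a\ge\phi(y)$. Updating is strictly better than not updating exactly when $X<T(a,r)$. Thus (7) is greedy, and it is optimal by Lemma 1.

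*Properties A) and B).* Property A) follows from (4) and Lemma 2A). Property B) is Lemma 2B) with $y=r+1$.

*Property C).* We have

$$
T(a,r)=\delta(a,r)+G(a,r+1)-G(a,a+1),\tag{14}
$$

and $G$ is nondecreasing. This gives the lower bound. The upper bound is Lemma 3.

*Property D).* The first statement follows from A) and B). For the second, let $T'=T(a+1,r+1)$. The assumptions give $G(a,r+1)=W(a+1,r+1)$, while $G(a,a+1)\le W(a+1,a+1)$. By (14), (5) and (6),

$$
\begin{aligned}
T(a,r)&\ge\delta(a,r)+W(a+1,r+1)-W(a+1,a+1)\\
&=\delta(a,r)+F(T')=T'+\delta(a,r)-\Gamma(T').
\end{aligned}
$$

Lemma 3 and the concavity of $f$ give $\Gamma(T')\le\delta(a+1,r+1)\le\delta(a,r)$. Hence $T(a,r)\ge T'$.

*Property E).* Write $n=n^*$, and let $y\ge n+1$. By (5), (6) and Lemma 3,

$$
\begin{aligned}
\theta+W(n+1,y)&=f(y+1)+G(n+1,y+1)-\Gamma(T(n+1,y))\\
&\ge f(n+2)+G(n+1,y+1)\\
&>\theta+G(n,y).
\end{aligned}
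$$

Thus the minimum defining $G(n,y)$ is not attained by $W(n+1,y)$. It follows that

$$
c+W(1,y)<W(n+1,y)\le W(a^+,y)\quad\text{for every } a\ge n.
$$

Hence $\phi(y)\le n$. In a state with $n\le A_l\le A_r$, both possible values of $y$ are at least $n+1$, so every greedy action samples. ∎

### E. Proofs of Corollaries 1 and 2

We use the following bound. For $v\ge0$ and $k=\max\{1,\lceil\sqrt{2v}\rceil\}$,

$$
\frac{k-1}2+\frac vk\le\sqrt{2v}.\tag{15}
$$

*Corollary 1.* Since $f(n+2)=n+2>\theta$, we have $n^*\le n$. By Theorem 1E), greedy actions sample whenever $A_l\ge n$. So $A_l\le n$ from the second slot on.

Consider a state with $a\le n$. If $r>n+x_{\max}$, then $\delta(a,r)>x_{\max}$, so every greedy action updates by Theorem 1C). The next AoI at the destination is then at most $n+1$. Otherwise, it is at most $r+1\le n+x_{\max}+1$. This proves (8).

From the initial state $(1,1)$, the bounds (8) hold in every slot. The limits are never reached, so the same actions achieve the cost $\theta$ with unlimited counters. Conversely, imposing limits cannot increase the cost of any action sequence. The two optimal costs are therefore equal.

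Finally, sampling every $k$ slots and updating one slot after each sample costs at most $2+(k-1)/2+(c+\mathbb EX)/k$. By (15), $\theta\le2+\sqrt{2(c+\mathbb EX)}$, which proves the last statement.

*Corollary 2.* Fix the initial state, and write $\theta_\lambda$ for the value in (3). By Lemma 1, it is the minimum of the finitely many affine functions $\bar A(\pi)+\lambda\bar C(\pi)$, with $\pi$ deterministic and stationary. Since $\theta_\lambda\le\hat A_r$, the function $\theta_\lambda-\lambda C^{\max}$ has a maximizer $\lambda^*\ge0$. Every feasible policy has $\bar A\ge\theta_{\lambda^*}-\lambda^*C^{\max}$.

Choose $\lambda$ in the interior of the linear piece immediately to the right of $\lambda^*$. The affine function of the corresponding policy (7) coincides with that piece. This policy is therefore optimal at $\lambda^*$ and has $\bar C\le C^{\max}$. If $\lambda^*=0$, it solves (2).

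Otherwise, the piece to the left gives a second policy of the form (7) that is optimal at $\lambda^*$ and has $\bar C\ge C^{\max}$. The mixture of the two with $\bar C=C^{\max}$ attains the lower bound. ∎

### F. Proof of Theorem 2

We describe the AoI state by $(a,d)=(A_l,A_r-A_l)$. With unlimited counters, the next value of $d$ is $d'=(1-u)d+sa$. Write $d_*=d_{N+1}$, so that $d_*\le 3N+3$. The parameter $\eta>0$ is taken sufficiently small, and the constants in $O(\cdot)$ depend only on $N$.

*Step 1: The channel.* Let $\beta=\eta^2$ and $p=1-\beta$. Let $\varepsilon_0=0$ and

$$
\varepsilon_i=\eta^{2+3(N+1-i)},\qquad 1\le i\le N+1 .
$$

Let $R$ equal $0$ with probability $p$, and $d_i-1$ with probability $\varepsilon_i-\varepsilon_{i-1}$ for $1\le i\le N+1$. For $d\ge1$, put

$$
q(d)=\Pr(R\ge d)\le\beta,\qquad \Psi(d)=\mathbb E\big[(d-R)\,\mathbb 1\{1\le R<d\}\big].
$$

For $a\in\{1,2,3\}$ and $d\ge1$, define

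$$
\rho(a,d)=\Psi(d)+q(d)\sigma(a,d),\tag{16}
$$

where

$$
\sigma(1,d)=\rho(2,d),\qquad \sigma(2,d)=\max\{\rho(3,d),\rho(1,d+2)\},\qquad \sigma(3,d)=\rho(1,d+3).
$$

Since $q(d)=0$ for $d\ge d_*$, this is a valid recursion, taken downward in $d$ and, for each $d$, downward in $a$. All its values are positive, because $\Psi(d)>0$ for $d\ge3$ and $q(d)>0$ for $d<d_*$. For $d\le d_*+2$, they are $O(\beta)$.

Set $\kappa=\rho(1,3)$ and $\rho(a,0)=\kappa$. The channel gain is $h=p/(\kappa+R)$. With $\lambda=1$, we have $X=(\kappa+R)/p$, and $x_{\max}<d_*$ for small $\eta$.

*Step 2: Estimates.* Clearly $\rho(1,d_i)\ge\Psi(d_i)\ge\varepsilon_i$. We claim that

$$
\rho(a,d)=O(\eta\varepsilon_i)\qquad\text{if } a\in\{2,3\},\ d\ge1,\ a+d=d_i+1.\tag{17}
$$

Unrolling (16) bounds $\rho(a,d)$ by a sum of $O(1)$ terms $\beta^k\Psi(d^{(k)})$, $k\ge0$, where $d^{(0)}=d$. Each step increases $a+d$ by one, so $d^{(k)}\le d_i+k$.

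The term with $k=0$ is $O(\varepsilon_{i-1})=O(\eta^3\varepsilon_i)$, since $d<d_i$. For $k\ge1$, the levels $d_j$ are at least two apart, so

$$
\Pr(1\le R<d^{(k)})\le\varepsilon_i\,\eta^{-3\lfloor k/2\rfloor}.
$$

The $k$th term is thus $O(\varepsilon_i\eta^{2k-3\lfloor k/2\rfloor})$, and the exponent is at least one. This proves (17).

We draw three consequences.

(i) Since $\Psi(2)=0$, (17) gives $\rho(1,2)\le\beta\rho(2,2)=O(\eta^3\varepsilon_1)$. Hence $\rho(1,2)<\kappa$.

(ii) If $b_i=1$, then $d_{i+1}=d_i+2$. We have $\rho(1,d_i+2)\ge\varepsilon_{i+1}$, while $\rho(3,d_i)=O(\eta\varepsilon_{i+1})$ by (17). Hence $\rho(1,d_i+2)>\rho(3,d_i)$.

(iii) If $b_i=0$, then $d_{i+1}=d_i+3$, and

$$
\rho(3,d_i)\ge q(d_i)\rho(1,d_{i+1})\ge(\beta-\varepsilon_i)\varepsilon_{i+1}\ge\eta^2(1-\eta^3)\varepsilon_{i+1}.
$$

By (17), $\rho(1,d_i+2)\le\Psi(d_i+2)+\beta\rho(2,d_i+2)=O(\eta^3\varepsilon_{i+1})$. Hence $\rho(1,d_i+2)<\rho(3,d_i)$.

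*Step 3: An auxiliary problem.* Consider the problem with unlimited counters in which $a\le3$ and sampling is compulsory at $a=3$. Let

$$
\theta^\circ=4+\frac\beta p,\qquad W^\circ(a,d)=w_a+\frac{\beta(a+d)-\rho(a,d)}p,\qquad (w_1,w_2,w_3)=(0,2,3).
$$

The cost of a slot, with the penalty charged on the next AoI, is

$$
\ell=a+1+(1-u)d+3s+Xu.
$$

For each of the five allowed pairs $(a,s)$, one checks that $a+1+3s+w_{a'}-w_a-4=\mathbb 1\{a=s=1\}$. Also, $(a'+d')-(a+d)=1-ud$. These two identities give

$$
p\big[\ell+W^\circ(a',d')-W^\circ(a,d)-\theta^\circ\big]=\rho(a,d)+pd-Z(s,u),\tag{18}
$$

where

$$
Z(s,u)=u(d-R-\kappa)-p\,\mathbb 1\{a=s=1\}+\rho(a',d').
$$

We now maximize $Z$, first over $s$.

- Suppose that $u=1$ or $d=0$. The next state is $(a+1,0)$ if $s=0$, and $(1,a)$ if $s=1$. By (i) and $\rho(1,1)<p$, the unique best choice is $s=\mathbb 1\{a=3\}$. It gives $Z=d-R$ if $u=1$, and $Z=\kappa$ if $u=0$ and $d=0$.
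- Suppose that $u=0$ and $d\ge1$. For $a=1$, sampling is strictly worse, because $\rho(1,d+1)-\rho(2,d)<p$. Indeed, the first term is $O(\beta)$ if $d<d_*$, and the difference is $\Psi(d+1)-\Psi(d)\le\beta$ otherwise. So for every $a$, the maximum over $s$ is $\sigma(a,d)$.

Next we maximize over $u$. For $1\le d<d_*$, we have $0<\sigma(a,d)<1$. For $d\ge d_*$, we have

$$
\sigma(a,d)\le\beta(d+3)<d-d_*+1\le d-R.
$$

For $d=0$, we have $\kappa>-R$. Since $d-R$ is an integer, the unique best choice is $u=\mathbb 1\{R<d\}$ in all cases. By (16) and $\rho(a,0)=\kappa$,

$$
\mathbb E\max_{s,u}Z(s,u)=pd+\rho(a,d).\tag{19}
$$

By (18) and (19), any stationary regime of the auxiliary problem on a finite set of states has average cost at least $\theta^\circ$. Equality holds exactly when it uses only maximizers of $Z$.

By (ii) and (iii), the maximizer is unique, for every value of $R$, on the set

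$$
\mathcal S=\{(2,0),(3,0),(1,d_*)\}\cup\{(a,d_i):\ 1\le i\le N,\ 1\le a\le3-b_i\}.
$$

Under these maximizers, $\mathcal S$ is closed and irreducible. At $(2,d_i)$ with the smallest gain, which corresponds to $R=d_*-1\ge d_i$, the maximizer is $(b_i,0)$. Denote this policy on $\mathcal S$ by $\pi^\circ$.

*Step 4: All optimal stationary policies.* The set $\mathcal S$ lies below the counter limits, so $\theta\le\theta^\circ<5$. Also, $\hat A_r\ge d_*+4>x_{\max}+4$. Thus Corollary 1 applies with $n=3$.

Let $\pi$ be stationary and optimal for (3), and consider a recurrent class that it reaches with positive probability. Every such class has average cost at least $\theta$, so this one has average cost exactly $\theta$. Averaging (6) over its stationary distribution shows that $\pi$ takes only greedy actions on the class.

By Corollary 1 and Theorem 1E), the counters stay below their limits on the class, $a\le3$, and $\pi$ samples at $a=3$. The class is therefore a stationary regime of the auxiliary problem. Since $\theta\le\theta^\circ$, Step 3 shows that $\theta=\theta^\circ$ and that $\pi$ uses only maximizers of $Z$ there.

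Under maximizers, a run of slots with $R=0$ leads from any state to $(1,3)\in\mathcal S$. Hence the class is $\mathcal S\times\mathcal H$, and $\pi=\pi^\circ$ on it. This proves the statement for (3).

Finally, let $C^{\max}=\bar C(\pi^\circ)$. The actions $(1,1),(1,1),(0,1)$ lead from any state to $(2,0)\in\mathcal S$, so the averages of $\pi^\circ$ are achievable from every initial state. Any policy that is optimal for (2) then has $\bar A+\bar C\le\theta^\circ=\theta$. It is therefore optimal for (3) with $\lambda=1$. ∎

### G. Proof of Theorem 3

*Lower bound.* Since $A_r\ge2$ from the second slot on, $g(c)=\theta(c)-1\ge1$. Also, $n^*=\lfloor\theta(c)\rfloor-1\le g(c)$. By Theorem 1E), policy (7) samples at a long-run rate of at least $1/g(c)$.

Let $0\le c_1<c_2$ and $\Delta=g(c_2)-g(c_1)$. Using the optimal policy for $c_2$ at the cost $c_1$ gives $\Delta\ge(c_2-c_1)/g(c_2)$. Using the optimal policy for $c_1$ at the cost $c_2$ gives $\Delta\le c_2-c_1$. Therefore,

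$$
g(c_2)^2-g(c_1)^2=2g(c_2)\Delta-\Delta^2\ge2(c_2-c_1)-(c_2-c_1)^2 .
$$

Summing over a partition of $[0,c]$ and letting its mesh tend to zero gives $g(c)^2\ge g(0)^2+2c$.

*Upper bound.* In the separate design, $B(t)$ and $u(t)$ evolve as the AoI at the destination and the updating action of the optimal policy for $c=0$. So the long-run average of $\mathbb E[B(t)+X(t)u(t)]$ is $\theta(0)$.

Let $t'$ be the last update before slot $t$. Then

$$
A_r(t)=B(t)+A_l(t')-1 .
$$

By Theorem 1C), the gaps between updates are bounded, so $t'>k$ for all large $t$. The time $t'$ depends only on the channel, so $A_l(t')$ is then uniform on $\{1,\dots,k\}$. Hence

$$
L_{\rm sep}=\theta(0)+\min_{k\ge1}\Big\{\frac{k-1}2+\frac ck\Big\},\tag{20}
$$

and (15) completes the proof of (9). By the Cauchy–Schwarz inequality,

$$
L_{\rm sep}-1\le g(0)+\sqrt{2c}\le\sqrt2\sqrt{g(0)^2+2c}\le\sqrt2\,(\theta(c)-1).
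$$

Thus $L_{\rm sep}\le\sqrt2\,\theta(c)$.

*Tightness.* Let $X\equiv c$. Sampling periodically and updating one slot after each sample gives $\theta(c)\le2+2\sqrt c$, by (15).

On this constant channel, the optimal policy for free sampling updates with some period $j$, so $\theta(0)=2+(j-1)/2+c/j$. For every $k\ge1$, we have $(k-1)/2+c/k\ge\sqrt{2c}-1/2$. Applying this to both terms of (20) gives $L_{\rm sep}\ge2\sqrt{2c}$. Hence $L_{\rm sep}/\theta(c)\to\sqrt2$ as $c\to\infty$. ∎
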